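# Taking Steps of Size 1/ε in Entropic Optimal Transport via Kernel Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernelised semi-dual gradient ascent ($k$-SGA), introduced by Srinivasan and Jiang, solves entropic optimal transport by smoothing the marginal error with a kernel and adding the result to the potential. Its known guarantee uses a step size of at most one and degrades like $1/\varepsilon$ as the regularisation $\varepsilon$ vanishes. We ask how large the step can be. For the quadratic cost, a compactly supported source with bounded density, and the usual radial kernels, we determine the answer up to constants: it is the reciprocal of a modulus of continuity of the kernel at scale $\varepsilon$. For the Laplace and Gaussian kernels this is $1/\varepsilon$, and the resulting rate is independent of $\varepsilon$, with no regularity asked of the target. The reason is a Pinsker-type inequality for the energy distance that gains a factor of $\varepsilon$. Combining these long steps with Sinkhorn steps and momentum, we compute the entropic plan in $\widetilde O(\varepsilon^{-(1-1/d)})$ iterations in every fixed dimension $d\ge2$, where earlier first-order guarantees need order $1/\varepsilon$. In the plane, the transport cost converges at the rate $O(\log N/N^2)$, uniformly in $\varepsilon$.

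## 1 Introduction

Let $\mu$ and $\nu$ be probability measures on $\mathbb R^d$ with finite second moments, and let $c(x,y)=\frac12|x-y|^2$. The entropic optimal transport (eOT) problem is

$$
\mathrm{OT}_\varepsilon:=\min_{\pi\in\Pi(\mu,\nu)}\int c\,\mathrm d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu),
$$

where $\Pi(\mu,\nu)$ is the set of couplings. Its solution $\pi^\star$ is usually computed with the Sinkhorn algorithm (Cuturi, 2013), which is slow when $\varepsilon$ is small. One obstruction is simple: the optimal potential has size $1/\varepsilon$, while a Sinkhorn step may move it by only a constant.

Srinivasan and Jiang (2025) place the Sinkhorn algorithm in a family of marginal-matching updates called $\Phi$-match. One member of this family, $k$-SGA, smooths the marginal error with a kernel $k$. With a step size of at most one, they bound the squared maximum mean discrepancy (MMD) of the marginal after $N$ iterations by a multiple of $\mathrm{KL}(\pi^\star\|\pi^0)/N$. This is typically of order $1/(\varepsilon N)$. Léger (2021) had proved the same bound for the Sinkhorn algorithm in the stronger KL divergence, so the guarantee shows no benefit from the kernel.

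That analysis uses only the boundedness of $k$. A smooth update, however, changes the potential by nearly the same amount at nearby points, and this should make a longer step safe. We therefore ask: *how large a step does a given kernel allow?*

**Summary of contributions.** In Section 3 we prove an inequality that bounds the energy distance between marginals by $\varepsilon$ times the KL divergence between plans (Theorem 1). Its constant is at most twice the total variation of the density of $\mu$, and does not involve $\nu$.

In Section 4 we deduce that $k$-SGA with the Laplace kernel admits a step of order $1/\varepsilon$, and then converges at a rate free of $\varepsilon$ (Theorem 2). For radial kernels with a non-increasing spectral density, we find the largest admissible step up to constants (Theorem 3).

In Section 5 we turn to the plan itself. We assume that both measures are compactly supported and that one has a bounded density. An accelerated instance of $\Phi$-match then satisfies

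$$
\mathrm{KL}(\pi^\star\|\pi^N)=\widetilde O\big(\varepsilon^{-2+2/d}N^{-2}\big),\qquad d\ge 2,
$$

after $\widetilde O(\varepsilon^{-1+1/d})$ initial iterations (Theorem 4). The best comparable bound that we know is $O(\varepsilon^{-2}N^{-2})$. Section 6 treats the unregularised problem and other costs. The proofs are in Appendix A.

## 2 Background

**Notation.** We write $\mathbb B$ for the closed unit ball, $\langle h,\xi\rangle=\int h\,\mathrm d\xi$, and $\gamma_{\mathcal X},\gamma_{\mathcal Y}$ for the marginals of a joint distribution $\gamma$. The set of joint distributions with $\gamma_{\mathcal X}=\mu$ is $\mathcal P_\mu$. A measure and its Lebesgue density share a symbol. Constants $C_d$ depend only on $d$ and may change from line to line. The notation $\widetilde O$ hides these constants and logarithmic factors.

Kernels are continuous, positive definite and of the form $k(y-y')$. The reproducing kernel Hilbert space of $k$ is $\mathcal H_k$, with inner product $\langle\cdot,\cdot\rangle_k$. We set $\mathfrak m_k(\xi)=k*\xi$ and $\mathrm{MMD}_k(p,q)=\|\mathfrak m_k(p-q)\|_k$. Thus $\langle h,\xi\rangle=\langle h,\mathfrak m_k(\xi)\rangle_k$ for $h\in\mathcal H_k$.

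### 2.1 The semi-dual problem and $\Phi$-match

For a bounded measurable potential $\phi$, define

$$
\phi^+(x)=\log\int e^{\phi(y)-c(x,y)/\varepsilon}\,\mathrm d\nu(y),\qquad
\pi_\phi(\mathrm dy\,|\,x)=e^{\phi(y)-\phi^+(x)-c(x,y)/\varepsilon}\,\nu(\mathrm dy).
$$

The conditional law is defined for every $x\in\mathbb R^d$, and $\mathbb E_{\phi,x}$ and $\mathbb V_{\phi,x}$ denote expectation and variance under it. Let $\pi_\phi\in\mathcal P_\mu$ be the corresponding joint distribution and $p_\phi$ its $\mathcal Y$-marginal. The semi-dual is $J(\phi)=\langle\phi,\nu\rangle-\langle\phi^+,\mu\rangle$. Integrating log-density ratios gives two standard identities.

**Fact 1.** For $\gamma\in\mathcal P_\mu$ and bounded $\phi,h$,

$$
\mathrm{KL}(\gamma\|\pi_\phi)=\mathrm{KL}(\gamma\|\pi_{\phi+h})+\langle h,\gamma_{\mathcal Y}-\nu\rangle+J(\phi+h)-J(\phi).
$$

**Fact 2.** For bounded $\phi$, we have $\varepsilon\,\mathrm{KL}(\pi^\star\|\pi_\phi)=\mathrm{OT}_\varepsilon-\varepsilon J(\phi)$.

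Taking $\gamma=\pi_\phi$ in Fact 1 gives $J(\phi+h)\le J(\phi)+\langle h,\nu-p_\phi\rangle$, so $J$ is concave. We also have $J(0)\ge0$ and $\mathrm{OT}_\varepsilon\le\int c\,\mathrm d(\mu\otimes\nu)$.

The $\Phi$-match update with step size $\eta$ is $\phi\mapsto\phi-\eta(\log\Phi(p_\phi)-\log\Phi(\nu))$. The Sinkhorn algorithm is the case $\Phi(f)=f$, $\eta=1$. The choice $\Phi(f)=e^{\mathfrak m_k(f)}$ gives

$$
\phi^{n+1}=\phi^n+\eta\,\mathfrak m_k(\nu-p_{\phi^n}).\tag{$k$-SGA}
$$

For any iteration we abbreviate $\pi^n=\pi_{\phi^n}$ and $p^n=p_{\phi^n}$.

### 2.2 Related work

The analysis of $k$-SGA by Srinivasan and Jiang (2025) builds on the mirror descent analyses of Léger (2021) and Aubin-Frankowski et al. (2022). Stochastic dual ascent in a reproducing kernel Hilbert space goes back to Genevay et al. (2016). For the Sinkhorn algorithm, Chizat et al. (2024) obtain a contraction factor $1-\Theta(\varepsilon^2)$ when $\mu$ has a bounded log-density on a convex domain. They improve it to $1-\Theta(\varepsilon)$ in log-concave cases and show that this order is attained by Gaussians. The time scale $1/\varepsilon$ also governs the small-$\varepsilon$ dynamics described by Wang (2026).

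Several accelerated methods are known. That of Srinivasan and Jiang has a $1/N^2$ rate with a constant exponential in $1/\varepsilon$. For discrete problems with bounded cost, Allen-Zhu et al. (2017, Thm. 4.12) bound the semi-dual gap by $O(\varepsilon^{-2}N^{-2})$ after $\widetilde O(1/\varepsilon)$ initial iterations. Jambulapati et al. (2019) find the unregularised cost to accuracy $\delta$ in $\widetilde O(1/\delta)$ iterations. Chen and Xu (2026) prove global linear convergence and local acceleration for a safeguarded momentum method, with instance-dependent constants. These results hold for general costs, whereas we use Euclidean geometry to lower the exponent. Newton methods (Kitagawa et al., 2019) solve a new linear system at each step, so their iteration counts are not comparable with ours.

Without regularisation, Jacobs and Léger (2020) precondition the semi-dual gradient in $\dot H^1$. Kim et al. (2025) prove a global $O(N^{-1/2})$ rate for such a method, assuming that the gradients stay bounded. We show that the semi-dual is globally smooth in $H^{(d+1)/2}$. On the primal side, the closest result we know is the convexity estimate for $W_2^2(\mu,\cdot)$ of Carlier et al. (2024), whose remainder is a multiple of $W_2^6$. Our argument shares with Carlier et al. (2025) the principle that a Lipschitz convex function has bounded curvature on average.

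## 3 A Pinsker-type inequality that gains a factor of $\varepsilon$

The step size of $k$-SGA is controlled by the constant $\ell$ in the inequality

$$
\mathrm{MMD}_k(\gamma_{\mathcal Y},p_\phi)^2\le2\ell\cdot\mathrm{KL}(\gamma\|\pi_\phi)\quad\text{for all bounded }\phi\text{ and all }\gamma\in\mathcal P_\mu.\tag{$\mathsf P_\ell$}
$$

Pinsker's inequality gives $\ell=k(0)$. This ignores both the form of $\pi_\phi$ and the fact that the two plans share their $\mathcal X$-marginal. We now use both.

### 3.1 The energy distance and a constant of the source

Let $\theta$ be uniform on the unit sphere and put $m_d=\mathbb E|\theta_1|$. Let $F_{p,\theta}$ be the distribution function of $\theta\cdot Y$ for $Y\sim p$, and let $\hat p$ be the characteristic function of $p$. The energy distance is

$$
\mathcal E(p,q):=\frac2{m_d}\,\mathbb E_\theta\int_{\mathbb R}(F_{p,\theta}-F_{q,\theta})^2\,\mathrm ds
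=\kappa_d\int_{\mathbb R^d}\frac{|\hat p(\xi)-\hat q(\xi)|^2}{|\xi|^{d+1}}\,\mathrm d\xi,\tag{1}
$$

where $\kappa_d=\Gamma(\frac{d+1}2)\pi^{-(d+1)/2}$. The second equality is Plancherel's theorem in polar coordinates. When first moments are finite, $\mathcal E(p,q)=2\mathbb E|Y-Z|-\mathbb E|Y-Y'|-\mathbb E|Z-Z'|$ for independent $Y,Y'\sim p$ and $Z,Z'\sim q$ (Székely and Rizzo, 2013).

For a density $\mu$, define

$$
\Lambda_\theta(\mu)=\int_{\theta^\perp}\operatorname*{ess\,sup}_{t\in\mathbb R}\mu(z+t\theta)\,\mathrm dz,\qquad
\Lambda(\mu)=\frac2{m_d}\,\mathbb E_\theta\Lambda_\theta(\mu).
$$

In one dimension, $\Lambda(\mu)=2\|\mu\|_\infty$. An integrable function on a line is bounded by half its variation, so $\Lambda(\mu)\le\|\nabla\mu\|_1$, the total variation of the density. In particular $\Lambda(\mathcal N(0,I_d))\le\sqrt d$.

Since $\Lambda$ is monotone, $\mu$ need not be regular. If $\mu\le M\mathbf 1_K$ for a convex body $K$ with surface area $\operatorname{Per}(K)$, then $\Lambda(\mu)\le M\operatorname{Per}(K)$. On a bounded domain it is even enough to bound the density at scale $\varepsilon$.

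**Assumption A.** We have $\varepsilon\le1$, both measures are supported in $\mathbb B$, and there is $M\ge1$ such that $\mu(x+\varepsilon\mathbb B)\le M\operatorname{vol}(\varepsilon\mathbb B)$ for all $x$.

This covers all densities bounded by $M$. After enlarging $M$ by a factor $C_d$, it also covers their discretisations on grids of spacing at most $\varepsilon$. We put $\Lambda_M=e^2M\operatorname{Per}(2\mathbb B)$.

### 3.2 The inequality

The second derivative of $J$ at $\phi$ in a direction $h$ is $-\int\mathbb V_{\phi,x}[h]\,\mathrm d\mu(x)$. The key lemma bounds it when $h$ depends on one coordinate.

**Lemma 1.** *Let $u:\mathbb R\to\mathbb R$ be bounded and locally absolutely continuous, with $u'\in L^2$. For every unit vector $\theta$ and every bounded $\phi$,*

$$
\int\mathbb V_{\phi,x}[u(\theta\cdot Y)]\,\mathrm d\mu(x)\le\varepsilon\,\Lambda_\theta(\mu)\,\|u'\|_{L^2}^2.
$$

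No such bound holds pointwise in $x$, since the variance can be of order one near a discontinuity of the transport map. However, as $x$ moves in the direction $\theta$, the law of $\theta\cdot Y$ moves monotonically and so crosses each level only once. The lemma is the integrated form of this observation. Dualising it and averaging over $\theta$ gives our main tool.

**Theorem 1.** *Suppose that $\Lambda(\mu)<\infty$. For every $\nu$, every $\varepsilon>0$, every bounded $\phi$ and every $\gamma\in\mathcal P_\mu$,*

$$
\mathcal E(\gamma_{\mathcal Y},p_\phi)\le2\,\varepsilon\,\Lambda(\mu)\cdot\mathrm{KL}(\gamma\|\pi_\phi).
$$

*If instead Assumption A holds, the same is true with $\Lambda_M$ in place of $\Lambda(\mu)$.*

The numerical constant $2$ cannot be lowered, as we show in Section 6.1.

## 4 The step size of $k$-SGA

### 4.1 Deriving rates that do not depend on $\varepsilon$

The three-point argument of Aubin-Frankowski et al. (2022) and Srinivasan and Jiang (2025) does not need $\eta\le1$. It gives the following.

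**Lemma 2.** *If $(\mathsf P_\ell)$ holds and $0<\eta\le1/\ell$, then $k$-SGA started from a bounded $\phi^0$ satisfies, for all $N\ge1$,*

$$
\mathrm{MMD}_k(p^N,\nu)^2\le\frac{\mathrm{KL}(\pi^\star\|\pi^0)}{\eta N}.
$$

The Laplace kernel $e^{-|z|/\beta}$ has spectral density $\kappa_d\beta^d(1+\beta^2|\xi|^2)^{-(d+1)/2}$. Comparison with (1) shows that $\mathrm{MMD}_k^2\le\mathcal E/\beta$. By Theorem 1,

$$
k(z)=e^{-|z|/\beta}\text{ satisfies }(\mathsf P_\ell)\text{ with }\ell=\varepsilon\Lambda(\mu)/\beta,\text{ or with }\ell=\varepsilon\Lambda_M/\beta\text{ under Assumption A.}\tag{2}
$$

Lemma 2 and Fact 2 now give a rate from which $\varepsilon$ has cancelled.

**Theorem 2.** *Suppose that $\Lambda(\mu)<\infty$. Run $k$-SGA from $\phi^0=0$ with $k(z)=e^{-|z|/\beta}$ and $\eta=\beta/(\varepsilon\Lambda(\mu))$. For every $\nu$, every $\varepsilon>0$ and every $N\ge1$,*

$$
\mathrm{MMD}_k(p^N,\nu)^2\le\frac{\Lambda(\mu)\,\mathrm{OT}_\varepsilon}{\beta N}\le\frac{\Lambda(\mu)}{\beta N}\int c\,\mathrm d(\mu\otimes\nu).
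$$

For example, take $\mu=\mathcal N(0,I_d)$, any $\nu$ with second moment at most $d$, and the bandwidth $\beta=\sqrt d$. The bound is then $d/N$, for every $\varepsilon$.

### 4.2 The largest admissible step size

For a general kernel, the relevant quantity is the modulus

$$
\omega_k(\varepsilon):=\sup_{z\ne0}\ \min\{1,\varepsilon/|z|\}\,\big(k(0)-k(z)\big).
$$

**Theorem 3.** *Let $k(z)=\int e^{i\xi\cdot z}\sigma(|\xi|)\,\mathrm d\xi$ be a non-zero kernel, with $\sigma\ge0$ non-increasing. Let $\mu$ be supported in $\mathbb B$, with $\Lambda(\mu)<\infty$.*

*(a) For every $\nu$, $(\mathsf P_\ell)$ holds with $\ell=C_d(1+\Lambda(\mu))\,\omega_k(\varepsilon)$. Hence Lemma 2 applies to every $\eta\le1/\ell$.*

*(b) If $\eta>10/\omega_k(\varepsilon)$, there is a measure $\nu$ with two atoms $y_\pm$ for which $p^n$ does not converge to $\nu$, except for countably many values of $\phi^0(y_+)-\phi^0(y_-)$.*

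The largest step that works for all targets is therefore of order $1/\omega_k(\varepsilon)$. As $\varepsilon\to0$, this has order $1/\varepsilon$ exactly when $k(0)-k(z)=O(|z|)$. The Laplace kernel is on the boundary of that class, and the smoother Gaussian kernel allows the same order and no more. The rougher kernels $e^{-|z|^\alpha}$ with $0<\alpha<1$ allow order $\varepsilon^{-\alpha}$.

The long step is necessary for a rate that is free of $\varepsilon$.

**Proposition 1.** *Let $\mu$ be uniform on $[-1,1]$, let $\nu=\frac14\delta_{-1/2}+\frac34\delta_{1/2}$, and let $\phi^0=0$. Both the Sinkhorn algorithm and $k$-SGA with $\eta\le1/(2k(0))$ have $p^N(\{\frac12\})\le\frac58$ whenever $N+1\le1/(4\varepsilon\log3)$.*

## 5 An accelerated method with fewer than $1/\varepsilon$ iterations

The MMD is a weak measure of error. We now bound $\mathrm{KL}(\pi^\star\|\pi^N)$, which by Fact 2 also measures the error in the cost. Throughout this section Assumption A holds, $k(z)=e^{-|z|}$ and $\ell=\varepsilon\Lambda_M$.

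### 5.1 Approximating the Schrödinger potential

The space $\mathcal H_k$ is the Sobolev space $H^{(d+1)/2}$. The gradient of a transport potential is bounded and has bounded variation, which places the potential just below $H^{3/2}$. These two exponents meet at $d=2$.

**Lemma 3.** *Let $f(y)=\frac12|y|^2-v(y)$, where $v$ is convex and $1$-Lipschitz on $\mathbb R^d$ with $v(0)=0$. For each $r\in(0,1]$ there is $h\in\mathcal H_k$ such that $|h-f|\le r$ on $\mathbb B$ and*

$$
\|h\|_k^2\le C_d\,G_d(r),\qquad G_1(r)=1,\quad G_2(r)=\log(e/r),\quad G_d(r)=r^{2-d}\ \ (d\ge3).
$$

A suitably normalised maximiser $\phi^\star$ of $J$ has $\varepsilon\phi^\star$ of this form. Thus $\phi^\star$ is the sum of a part that long kernel steps can reach and a remainder of size $r/\varepsilon$. We leave the remainder to pointwise steps.

### 5.2 The method

We use the $\Phi$-match step with $\Phi(f)=f\,e^{\mathfrak m_k(f)/\ell}$ and $\eta=\frac12$, which averages a Sinkhorn step and a long kernel step. We keep one momentum variable for each part of $\phi^\star$.

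Fix $B\ge0$, and start from $\phi^0=a^0=b^0=0$ and $A_0=1$. With the convention $1/0=\infty$, set

$$
\alpha_n=\min\Big\{\frac{\sqrt{A_n}}2,\frac{A_n}{16B}\Big\},\qquad A_{n+1}=A_n+\alpha_n,\qquad
\chi^n=\frac{A_n\phi^n+\alpha_n(a^n+b^n)}{A_{n+1}}.
$$

Compute $\rho^n=\mathrm dp_{\chi^n}/\mathrm d\nu$ and $g^n=\mathfrak m_k(\nu-p_{\chi^n})$, and update

$$
\begin{aligned}
\phi^{n+1}&=\chi^n+\tfrac12\big(g^n/\ell-\log\rho^n\big),\\
a^{n+1}&=a^n+\alpha_n\,g^n/\ell,\\
b^{n+1}&=\operatorname{clip}_{[-B,B]}\big(b^n+\alpha_n(1-\rho^n)\big).
\end{aligned}\tag{3}
$$

An iteration costs one Sinkhorn iteration and one kernel sum over the support of $\nu$. The update of $b^n$ has the form of the proj-SGA step of Srinivasan and Jiang (2025). The momentum scheme is linear coupling (Allen-Zhu and Orecchia, 2017), and the use of a box to control large values of $\rho^n$ follows Allen-Zhu et al. (2017). Splitting into coarse and fine parts is the idea of subspace correction (Xu, 1992). Theorem 1 is what makes the coarse step valid globally.

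**Lemma 4.** *For every $a\in\mathcal H_k$ and every measurable $b$ with $|b|\le B$, iteration (3) satisfies*

$$
A_N\big(J(a+b)-J(\phi^N)\big)\le\frac2\varepsilon+\frac\ell2\|a\|_k^2+\frac{B^2}2.
$$

For $d\ge3$ and $B=r/\varepsilon$, Lemma 3 makes the last two terms of order $r^{2-d}/\varepsilon$ and $r^2/\varepsilon^2$. They balance at $r=\varepsilon^{1/d}$.

**Theorem 4.** *Suppose that Assumption A holds.*

*(a) With $B=0$, iteration (3) satisfies, for all $N\ge1$,*

$$
\mathrm{OT}_\varepsilon-\varepsilon J(\phi^N)=\varepsilon\,\mathrm{KL}(\pi^\star\|\pi^N)\le C_dM\cdot
\begin{cases}N^{-2}&d=1,\\ N^{-2}\log(eN)&d=2,\\ N^{-2/(d-1)}&d\ge3.\end{cases}
$$

*(b) If $d\ge3$ and $B=\varepsilon^{-(1-1/d)}$, then for all $N\ge C_dB\log(e/\varepsilon)$,*

$$
\mathrm{KL}(\pi^\star\|\pi^N)\le\frac{C_dM}{\varepsilon^{2-2/d}N^2}.
$$

*Hence, for every $d\ge2$ and $\delta\in(0,1]$, the accuracy $\mathrm{KL}(\pi^\star\|\pi^N)\le\delta$ is reached in $\widetilde O\big(\sqrt{M/\delta}\;\varepsilon^{-(1-1/d)}\big)$ iterations.*

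The theorem needs no lower bound on $\mu$ and no connectedness of its support. The target may be discrete or singular, and the transport map may be discontinuous.

On $\mathbb B$ we have $0\le\mathrm{OT}_\varepsilon-\frac12W_2^2(\mu,\nu)\le C_d\,\varepsilon\log(e/\varepsilon)$ (Genevay et al., 2019, Thm. 1). Suppose that $\mu$ has a density bounded by $M$, and take $\varepsilon$ of order $\delta/\log(e/\delta)$. For $d\ge2$, Theorem 4 then gives $W_2^2(\mu,\nu)$ to additive accuracy $\delta$ in $\widetilde O(\sqrt M\,\delta^{-(1-1/d)})$ iterations. The exponent is $1/2$ in the plane and $2/3$ in three dimensions, compared with $1$ for the general-cost methods of Section 2.2.

## 6 Extensions

### 6.1 The unregularised problem

Because the constants above do not depend on $\varepsilon$, they survive the limit $\varepsilon\to0$. Define the Kantorovich functional

$$
\mathcal J(f)=\langle f,\nu\rangle+\int\min_{y\in\operatorname{supp}\nu}\{c(x,y)-f(y)\}\,\mathrm d\mu(x).
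$$

**Proposition 2.** *Let $\mu,\nu$ be supported in $\mathbb B$, let $\mu$ have a density bounded by $M\ge1$, and let $k(z)=e^{-|z|}$. Then $\mathcal J$ has a $\Lambda(\mu)$-Lipschitz gradient on $\mathcal H_k$. Run (3) with $B=0$, $\ell=\Lambda(\mu)$ and $g^n=\nabla\mathcal J(\chi^n)$, omitting the term $\log\rho^n$. Then $\frac12W_2^2(\mu,\nu)-\mathcal J(\phi^N)$ obeys the bounds of Theorem 4(a).*

In particular, planar semi-discrete transport has a global $O(\log N/N^2)$ rate that depends on neither the number, the masses nor the spacing of the atoms. The primal form of the limit is a strong convexity inequality.

**Corollary 1.** *Suppose that $\Lambda(\mu)<\infty$. Let $\nu_0,\nu_1$ have finite second moments, and put $\nu_t=(1-t)\nu_0+t\nu_1$ for $t\in[0,1]$. Then*

$$
W_2^2(\mu,\nu_t)\le(1-t)W_2^2(\mu,\nu_0)+tW_2^2(\mu,\nu_1)-\frac{t(1-t)}{\Lambda(\mu)}\,\mathcal E(\nu_0,\nu_1).
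$$

Take $\mu$ uniform on $[0,1]$, $\nu_0=\delta_0$ and $\nu_1=\delta_1$. Then $\Lambda(\mu)=\mathcal E(\nu_0,\nu_1)=2$ and $W_2^2(\mu,\nu_t)=\frac13-t(1-t)$, so equality holds. A smaller numerical constant in Theorem 1 would strengthen the corollary, and is therefore impossible.

### 6.2 Other costs

For smooth kernels such as the Gaussian, steps of order $1/\varepsilon$ need only a quantitative twist condition on the cost.

**Proposition 3.** *Let $\mu,\nu$ be compactly supported, with $\|\nabla\mu\|_1<\infty$. Let $c\ge0$ be a $C^2$ cost such that $|\nabla_xc(x,y)-\nabla_xc(x,y')|\ge\lambda|y-y'|$ on the supports, for some $\lambda>0$. Suppose that $2(k(0)-k(z))\le L^2|z|^2$. Then $(\mathsf P_\ell)$, and hence Lemma 2, holds with*

$$
\ell=\varepsilon\,\frac{L^2}{\lambda^2}\big(\|\Delta_xc\|_\infty+\|\nabla_xc\|_\infty\|\nabla\mu\|_1\big),
$$

*where the suprema are taken over the supports.*

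## 7 Conclusion

The benefit of the kernel in $k$-SGA is a longer step, whose size is set by the regularity of the kernel at scale $\varepsilon$. This removes $\varepsilon$ from the rate for the marginal. Together with Sinkhorn steps and momentum, it also gives a polynomial improvement on $1/\varepsilon$ iterations in every fixed dimension. We do not know whether the exponent $1-1/d$ is optimal. We have also not tracked the dependence on $d$ in Theorem 4, which is intended for low dimensions. A further open question is whether Theorem 1 holds for twisted costs with the energy distance itself.

## A Proofs

### A.1 Proofs for Section 3

#### A.1.1 Proof of Lemma 1

Put $w(s)=\int_{-\infty}^s(u')^2$, so that $0\le w\le\|u'\|_{L^2}^2$. By the Cauchy–Schwarz inequality,

$$
(u(s)-u(s'))^2\le(s-s')(w(s)-w(s')).
$$

Apply this to two independent copies of $S=\theta\cdot Y$. As in the variance bounds of Cacoullos (1982), we obtain

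$$
\mathbb V_{\phi,x}[u(S)]\le\operatorname{Cov}_{\phi,x}(S,w(S)).
$$

Now fix $z\perp\theta$ and let $x=z+t\theta$. Then

$$
\pi_\phi(\mathrm dy\,|\,x)\propto e^{t\,\theta\cdot y/\varepsilon}\;e^{\phi(y)+(z\cdot y-|y|^2/2)/\varepsilon}\,\nu(\mathrm dy).
$$

This is an exponential family in $t$ with sufficient statistic $S/\varepsilon$. The Gaussian factor justifies differentiating under the integral, so

$$
\operatorname{Cov}_{\phi,z+t\theta}(S,w(S))=\varepsilon\,\frac{\mathrm d}{\mathrm dt}\,\mathbb E_{\phi,z+t\theta}[w(S)].
$$

Integrating in $t$ gives $\int_{\mathbb R}\mathbb V_{\phi,z+t\theta}[u(S)]\,\mathrm dt\le\varepsilon\|u'\|_{L^2}^2$. Bound $\mu(z+t\theta)$ by its essential supremum over $t$, and integrate over $z\in\theta^\perp$. ∎

#### A.1.2 Proof of Theorem 1

We pass from variance to entropy by the duality argument of Bobkov and Götze (1999). Suppose that $h$ is bounded and that $\int\mathbb V_{\phi',x}[h]\,\mathrm d\mu\le V$ for all bounded $\phi'$. The function $t\mapsto J(\phi+th)$ has derivative $\langle h,\nu-p_\phi\rangle$ at $0$, and its second derivative is at least $-V$. Hence

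$$
J(\phi+h)-J(\phi)\ge\langle h,\nu-p_\phi\rangle-V/2.
$$

Insert this in Fact 1 and discard the non-negative term $\mathrm{KL}(\gamma\|\pi_{\phi+h})$. This gives

$$
\mathrm{KL}(\gamma\|\pi_\phi)\ge\langle h,\gamma_{\mathcal Y}-p_\phi\rangle-V/2.\tag{4}
$$

Fix $\theta$ with $\Lambda_\theta(\mu)<\infty$, and let $D=F_{p_\phi,\theta}-F_{\gamma_{\mathcal Y},\theta}$. Take $h(y)=u(\theta\cdot y)$, where

$$
u'=\frac{D\,\mathbf 1_{[-R,R]}}{\varepsilon\Lambda_\theta(\mu)}.
$$

Fubini's theorem gives $\langle h,\gamma_{\mathcal Y}-p_\phi\rangle=\int u'D$. Lemma 1 allows $V=\varepsilon\Lambda_\theta(\mu)\|u'\|_{L^2}^2$. Thus (4) reads

$$
\int_{-R}^RD^2\,\mathrm ds\le2\varepsilon\Lambda_\theta(\mu)\,\mathrm{KL}(\gamma\|\pi_\phi).
$$

Let $R\to\infty$, average over $\theta$ and multiply by $2/m_d$. This proves the first claim.

Now suppose that Assumption A holds. If $|x-x'|\le\varepsilon$, then $|(x-x')\cdot y|/\varepsilon\le1$ on $\mathbb B$. Hence $\pi_\phi(\cdot|x)\le e^2\pi_\phi(\cdot|x')$, and so

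$$
\mathbb V_{\phi,x}[h]\le\mathbb E_{\phi,x}\big[(h-\mathbb E_{\phi,x'}h)^2\big]\le e^2\,\mathbb V_{\phi,x'}[h].
$$

Let $\tilde\mu$ be the convolution of $\mu$ with the uniform law on $\varepsilon\mathbb B$. Averaging over $x'$ and then $x$ gives

$$
\int\mathbb V_{\phi,x}[h]\,\mathrm d\mu\le e^2\int\mathbb V_{\phi,x}[h]\,\mathrm d\tilde\mu.
$$

The conditional laws do not depend on the source, so Lemma 1 applies to $\tilde\mu$. The argument above therefore holds with $e^2\Lambda_\theta(\tilde\mu)$ in place of $\Lambda_\theta(\mu)$. Finally, $\tilde\mu\le M\mathbf 1_{2\mathbb B}$ gives $e^2\Lambda(\tilde\mu)\le\Lambda_M$. ∎

### A.2 Proofs for Section 4

#### A.2.1 Proof of Lemma 2

Let $g_n=\mathfrak m_k(\nu-p^n)$. Apply Fact 1 with $\phi=\phi^n$ and $h=\eta g_n$, once to $\gamma$ and once to $\pi^{n+1}$. Subtracting gives

$$
\mathrm{KL}(\gamma\|\pi^n)-\mathrm{KL}(\gamma\|\pi^{n+1})=\mathrm{KL}(\pi^{n+1}\|\pi^n)+\eta\,\langle g_n,\gamma_{\mathcal Y}-p^{n+1}\rangle.\tag{5}
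$$

First take $\gamma=\pi^n$. Using $(\mathsf P_\ell)$ twice, together with $\eta\le1/\ell$, we get

$$
\eta\,\langle g_n,g_n-g_{n+1}\rangle_k=\mathrm{KL}(\pi^n\|\pi^{n+1})+\mathrm{KL}(\pi^{n+1}\|\pi^n)\ge\eta\,\|g_n-g_{n+1}\|_k^2.
$$

This rearranges to $\langle g_n,g_{n+1}\rangle_k\ge\|g_{n+1}\|_k^2$. In particular, $\|g_n\|_k$ is non-increasing.

Next take $\gamma=\pi^\star$. For $n<N$, the right side of (5) is at least $\eta\langle g_n,g_{n+1}\rangle_k\ge\eta\|g_N\|_k^2$. Summing over $n=0,\dots,N-1$ proves the lemma. ∎

#### A.2.2 Proof of Theorem 3

*Part (a).* Write $\omega=\omega_k(\varepsilon)$ and $T(R)=\int_{|\xi|\ge R}\sigma(|\xi|)\,\mathrm d\xi$. By definition, $k(0)-k(z)\le\omega(1+|z|/\varepsilon)$. For a standard Gaussian vector $Z$ and $R\le1/\varepsilon$, it follows that

$$
(1-e^{-1/2})\,T(R)\le\int\big(1-e^{-|\xi|^2/(2R^2)}\big)\sigma(|\xi|)\,\mathrm d\xi=\mathbb E[k(0)-k(Z/R)]\le\frac{(1+\sqrt d)\,\omega}{\varepsilon R}.
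$$

Since $\sigma$ is non-increasing, $\sigma(R)\operatorname{vol}\{R/2\le|\xi|\le R\}\le T(R/2)$. Hence

$$
\sigma(R)\le\frac{C_d\,\omega}{\varepsilon R^{d+1}}\quad\text{for }R\le1/\varepsilon,\qquad T(1/\varepsilon)\le C_d\,\omega.
$$

Split the integral $\mathrm{MMD}_k(p,q)^2=\int|\hat p-\hat q|^2\sigma(|\xi|)\,\mathrm d\xi$ at $|\xi|=1/\varepsilon$. By (1),

$$
\mathrm{MMD}_k(p,q)^2\le C_d\,\frac\omega\varepsilon\,\mathcal E(p,q)+C_d\,\omega\,\|p-q\|_1^2,
$$

where $\|\cdot\|_1$ is the total variation norm. Take $p=\gamma_{\mathcal Y}$ and $q=p_\phi$. Theorem 1 bounds the first term and Pinsker's inequality bounds the second, which gives $(\mathsf P_\ell)$.

*Part (b).* Let $\operatorname{sig}(w)=1/(1+e^{-w})$, with inverse $\operatorname{logit}$. For $z\ne0$, consider $\nu=(1-q)\delta_{-z/2}+q\,\delta_{z/2}$, and put

$$
w=\phi(z/2)-\phi(-z/2)+\operatorname{logit}q.
$$

Then

$$
p_\phi(\{z/2\})=P(w):=\int\operatorname{sig}(w+x\cdot z/\varepsilon)\,\mathrm d\mu(x).
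$$

The function $P$ is real-analytic, strictly increasing and independent of $q$. In the variable $w$, the iteration $k$-SGA is

$$
w^{n+1}=\Psi(w^n),\qquad\Psi(w)=w-2\eta\,(k(0)-k(z))\,(P(w)-q).\tag{6}
$$

Since $\eta\,\omega_k(\varepsilon)>10$, we can choose $z$ such that $\eta\,(k(0)-k(z))\min\{1,\varepsilon/|z|\}>10$. Let $W=1+|z|/\varepsilon$. As $\mu$ is supported in $\mathbb B$,

$$
P(W)-P(-W)\ge\operatorname{sig}(1)-\operatorname{sig}(-1)>0.4.
$$

By the mean value theorem, some $w^\star$ satisfies $P'(w^\star)>0.2/W\ge0.1\min\{1,\varepsilon/|z|\}$. Choose $q=P(w^\star)$. Then $w^\star$ is a fixed point of $\Psi$, and $\Psi'(w^\star)<-1$.

If $p^n\to\nu$, then $w^n\to w^\star$. An orbit can converge to a repelling fixed point only by landing on it exactly. The map $\Psi$ is analytic and non-constant, so every point has at most countably many preimages. Hence only countably many initial values $w^0$ lead to $w^\star$. ∎

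#### A.2.3 Proof of Proposition 1

We use the preceding notation with $z=1$ and $q=\frac34$, so that $w^0=\log3$. By symmetry $P(0)=\frac12$, and

$$
0<P'(w)\le\tfrac12\int_{\mathbb R}\operatorname{sig}'(w+x/\varepsilon)\,\mathrm dx=\varepsilon/2.
$$

A Sinkhorn step adds $\log3-\operatorname{logit}P(w)$ to $w$. When $P(w)\in[\frac12,\frac34]$, this increment lies in $[0,\log3]$. So does the increment in (6), because $0\le k(0)-k(z)\le2k(0)$.

By induction, as long as $(n+1)\log3\le1/(4\varepsilon)$, we have $0\le w^n\le(n+1)\log3$ and $\frac12\le P(w^n)\le\frac58$. ∎

### A.3 Proofs for Section 5

#### A.3.1 Proof of Lemma 3

Let $\zeta$ be a smooth cutoff that equals $1$ on $\mathbb B$ and is supported in $2\mathbb B$. Put $F=\zeta f$. Then $\|F\|_\infty+\|\nabla F\|_\infty\le C_d$.

The distributional Hessian of $v$ is a positive semi-definite matrix of measures. Test its trace against a cutoff equal to $1$ on $2\mathbb B$, and integrate by parts using $|\nabla v|\le1$. This shows that its mass on $2\mathbb B$ is at most $C_d$. Thus $\nabla F$ has total variation at most $C_d$, and for every $t\in\mathbb R^d$,

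$$
\|\nabla F(\cdot+t)-\nabla F\|_{L^2}^2\le2\|\nabla F\|_\infty\,\|\nabla F(\cdot+t)-\nabla F\|_{L^1}\le C_d|t|.
$$

By Plancherel's theorem, $\int(1-\cos(\xi\cdot t))\,|\xi|^2|\hat F|^2\,\mathrm d\xi\le C_d|t|$. Averaging over $t=Z/R$, with $Z$ a standard Gaussian vector, gives

$$
\int_{|\xi|\ge R}|\xi|^2|\hat F|^2\,\mathrm d\xi\le C_d/R.
$$

Let $h$ be the convolution of $F$ with $\mathcal N(0,\tau^2I_d)$. Since $F$ is Lipschitz, the choice $\tau=r/C_d$ gives $\|h-F\|_\infty\le r$. The norm of $\mathcal H_k$ weights each frequency by the reciprocal of the spectral density. Summing over dyadic shells, we get

$$
\|h\|_k^2=C_d\int(1+|\xi|^2)^{\frac{d+1}2}e^{-\tau^2|\xi|^2}|\hat F|^2\,\mathrm d\xi
\le C_d\Big(1+\sum_{j\ge0}2^{j(d-2)}e^{-\tau^24^j}\Big)\le C_d\,G_d(r).\qquad∎
$$

#### A.3.2 Proof of Lemma 4

The supports are compact, so $\log\rho^n$ and all the iterates are bounded on $\mathbb B$. Fix $n$ and drop it from $\alpha_n$, $\chi^n$, $\rho^n$ and $g^n$. Put $\xi=\nu-p_\chi$ and

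$$
Q=\mathrm{KL}(\nu\|p_\chi)+\frac{\|g\|_k^2}{2\ell}.
$$

*Step 1: the gain of the $\Phi$-match step.* Let $h\in\mathcal H_k$. Fact 1 with $\gamma=\pi_{\chi+h}$ gives

$$
J(\chi+h)-J(\chi)-\langle h,\xi\rangle=\mathrm{KL}(\pi_{\chi+h}\|\pi_\chi)-\langle h,p_{\chi+h}-p_\chi\rangle.
$$

Write $m=\mathrm{MMD}_k(p_{\chi+h},p_\chi)$. By (2), the right side is at least $m^2/(2\ell)-m\|h\|_k$. Minimising over $m$ gives

$$
J(\chi+h)\ge J(\chi)+\langle h,\xi\rangle-\frac\ell2\|h\|_k^2,\tag{7}
$$

and this holds at every bounded $\chi$. In particular, $J(\chi+g/\ell)\ge J(\chi)+\|g\|_k^2/(2\ell)$.

For the Sinkhorn step, Jensen's inequality and $\int\rho^{-1}\,\mathrm dp_\chi=1$ give

$$
J(\chi-\log\rho)-J(\chi)=\mathrm{KL}(\nu\|p_\chi)-\int\log\mathbb E_{\chi,x}[\rho^{-1}]\,\mathrm d\mu(x)\ge\mathrm{KL}(\nu\|p_\chi).
$$

The iterate $\phi^{n+1}$ is the midpoint of these two updates. By concavity,

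$$
J(\phi^{n+1})-J(\chi)\ge Q/2.\tag{8}
$$

*Step 2: the momentum variables.* Define

$$
V_n=\frac\ell2\|a-a^n\|_k^2+\frac12\|b-b^n\|_{L^2(\nu)}^2.
$$

Expanding the square gives

$$
\alpha\langle a-a^n,\xi\rangle=\frac\ell2\big(\|a-a^n\|_k^2-\|a-a^{n+1}\|_k^2\big)+\frac{\alpha^2\|g\|_k^2}{2\ell}.
$$

Let $\Delta=b^{n+1}-b^n$, so that $|\Delta|\le2B$. Clipping is a projection, so $\alpha(1-\rho)(b-b^{n+1})\le\Delta\,(b-b^{n+1})$ pointwise. Therefore

$$
\alpha(1-\rho)(b-b^n)\le\tfrac12(b-b^n)^2-\tfrac12(b-b^{n+1})^2+\big[\alpha(1-\rho)\Delta-\tfrac12\Delta^2\big].
$$

The bracket is at most $\min\{\frac12\alpha^2(\rho-1)^2,\ 2\alpha B|\rho-1|\}$. Elementary calculus gives

$$
\rho-1-\log\rho\ge\begin{cases}(\rho-1)^2/4&\text{if }\rho\le2,\\(\rho-1)/4&\text{if }\rho\ge2.\end{cases}
$$

Hence the bracket is at most $\max\{2\alpha^2,8\alpha B\}\,(\rho-1-\log\rho)$. The choice of $\alpha$ ensures that $\max\{2\alpha^2,8\alpha B\}\le A_{n+1}/2$. Moreover $\int(\rho-1-\log\rho)\,\mathrm d\nu=\mathrm{KL}(\nu\|p_\chi)$.

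Integrate against $\nu$, add the kernel part, and write $u=a+b$ and $z=a^n+b^n$. We obtain

$$
\alpha\langle u-z,\xi\rangle\le V_n-V_{n+1}+A_{n+1}Q/2.\tag{9}
$$

*Step 3: coupling.* By the definition of $\chi$, we have $\alpha(z-\chi)=A_n(\chi-\phi^n)$. Using concavity twice, together with (8) and (9),

$$
\begin{aligned}
\alpha\big(J(u)-J(\chi)\big)&\le\alpha\langle u-z,\xi\rangle+A_n\langle\chi-\phi^n,\xi\rangle\\
&\le V_n-V_{n+1}+A_{n+1}\big(J(\phi^{n+1})-J(\chi)\big)+A_n\big(J(\chi)-J(\phi^n)\big).
\end{aligned}
$$

The terms in $J(\chi)$ cancel, so $A_n(J(u)-J(\phi^n))+V_n$ is non-increasing in $n$. At $n=0$ we have $J(u)-J(0)\le\mathrm{OT}_\varepsilon/\varepsilon\le2/\varepsilon$ and $V_0\le\frac\ell2\|a\|_k^2+\frac12B^2$. ∎

#### A.3.3 Proof of Theorem 4

The cost is bounded on the supports. Hence there is a bounded $\phi^\star$ with $\pi_{\phi^\star}=\pi^\star$, and it solves the Schrödinger system (Nutz, 2021). Thus $\varepsilon\phi^\star(y)=\frac12|y|^2-v(y)$, where

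$$
v(y)=\varepsilon\log\int\exp\Big(\frac{x\cdot y-|x|^2/2}\varepsilon-(\phi^\star)^+(x)\Big)\,\mathrm d\mu(x).
$$

This function is convex on $\mathbb R^d$, and its gradient is an average of points of $\mathbb B$. Adding a constant to $\phi^\star$, we may assume that $v(0)=0$. Let $h$ be given by Lemma 3 and put $a=h/\varepsilon$. Then

$$
|\phi^\star-a|\le r/\varepsilon\ \text{ on }\mathbb B,\qquad\ell\|a\|_k^2\le C_dM\,G_d(r)/\varepsilon.\tag{10}
$$

We also record the growth of $A_n$. Since $A_n\ge1$, a step with $\alpha_n=\sqrt{A_n}/2$ gives $\sqrt{A_{n+1}}\ge\sqrt{A_n}+\frac15$.

*Part (a).* Every step is of this kind, so $A_N\ge N^2/25$. The functional $J$ is $2$-Lipschitz in the supremum norm, so $\mathrm{OT}_\varepsilon-\varepsilon J(a)\le2r$. Lemma 4 with $b=0$ and (10) give

$$
\mathrm{OT}_\varepsilon-\varepsilon J(\phi^N)\le2r+\frac{C_dM\,G_d(r)}{N^2}.
$$

Take $r=N^{-2}$ if $d\le2$, and $r=N^{-2/(d-1)}$ if $d\ge3$.

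*Part (b).* Here $B\ge1$. While $A_n<64B^2$, we have

$$
A_{n+1}=\Big(1+\frac1{16B}\Big)A_n\ge e^{1/(17B)}A_n.
$$

After at most $n_0=\lceil17B\log(64B^2)\rceil$ steps we therefore have $A_n\ge64B^2$, and from then on $\alpha_n=\sqrt{A_n}/2$. Hence $A_N\ge N^2/100$ for $N\ge2n_0$. Note that $2n_0\le C_dB\log(e/\varepsilon)$.

Take $r=\varepsilon^{1/d}$ and $b=\phi^\star-a$. By (10), $|b|\le B$ on $\mathbb B$ and $\ell\|a\|_k^2\le C_dMB^2$. Also $1/\varepsilon\le B^2$. Lemma 4 gives $J(\phi^\star)-J(\phi^N)\le C_dMB^2/N^2$, and by Fact 2 the left side equals $\mathrm{KL}(\pi^\star\|\pi^N)$. ∎

### A.4 Proofs for Section 6

#### A.4.1 Proof of Proposition 2

Put $\mathcal J_\varepsilon(f)=\varepsilon J(f/\varepsilon)$, which is concave. By (2), inequality (7) holds with $\ell=\varepsilon\Lambda(\mu)$. It shows that $\mathcal J_\varepsilon+\frac12\Lambda(\mu)\|\cdot\|_k^2$ has a supporting affine function at every point of $\mathcal H_k$, and is therefore convex.

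Functions in $\mathcal H_k$ are continuous and bounded. The Laplace principle and dominated convergence give $\mathcal J_\varepsilon(f)\to\mathcal J(f)$ as $\varepsilon\to0$. Hence $\mathcal J$ is concave and $\mathcal J+\frac12\Lambda(\mu)\|\cdot\|_k^2$ is convex. Also, $\mathcal J$ is $2$-Lipschitz in the supremum norm, and so is continuous on $\mathcal H_k$. A function on a Hilbert space with these properties has a $\Lambda(\mu)$-Lipschitz gradient (Bauschke and Combettes, 2017, Thm. 18.15).

With $B=0$ and without the Sinkhorn term, the proof of Lemma 4 uses only concavity and (7), with $Q=\|g\|_k^2/(2\ell)$. Since $\mathcal J(h)-\mathcal J(0)\le2$, it gives

$$
A_N\big(\mathcal J(h)-\mathcal J(\phi^N)\big)\le2+\tfrac12\Lambda(\mu)\|h\|_k^2\qquad\text{for all }h\in\mathcal H_k.
$$

By Kantorovich duality, $\mathcal J(f)=\frac12W_2^2(\mu,\nu)$ for some $f$ that is a $c$-transform over $\mathbb B$. Up to an additive constant, such an $f$ has the form required by Lemma 3. Since $\Lambda(\mu)\le C_dM$, we conclude as in Theorem 4(a). ∎

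#### A.4.2 Proof of Corollary 1

All terms are continuous in $W_2$, so we may assume that $\nu_0$ and $\nu_1$ are finitely supported and that $0<t<1$. Consider the eOT problem with target $\nu=\nu_t$. Its potential $\phi^\star$ is bounded, because the support is finite.

Let $\gamma_i$ be an optimal unregularised coupling of $\mu$ and $\nu_i$. By Theorem 1,

$$
\frac{\mathcal E(\nu_i,\nu)}{2\Lambda(\mu)}\le\varepsilon\,\mathrm{KL}(\gamma_i\|\pi^\star)
=\tfrac12W_2^2(\mu,\nu_i)+\varepsilon\,\mathrm{KL}(\gamma_i\|\mu\otimes\nu)-\varepsilon\big(\langle\phi^\star,\nu_i\rangle-\langle(\phi^\star)^+,\mu\rangle\big).
$$

Average over $i=0,1$ with weights $1-t$ and $t$. As $\mathcal E$ is quadratic in the difference of its arguments, the left side becomes $t(1-t)\,\mathcal E(\nu_0,\nu_1)/(2\Lambda(\mu))$. The subtracted term becomes $\varepsilon J(\phi^\star)=\mathrm{OT}_\varepsilon\ge\frac12W_2^2(\mu,\nu)$. Finally, $\mathrm{KL}(\gamma_i\|\mu\otimes\nu)$ is at most the logarithm of the reciprocal of the smallest atom of $\nu$. Letting $\varepsilon\to0$ completes the proof. ∎

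#### A.4.3 Proof of Proposition 3

Fact 1, inequality (4) and Lemma 2 do not use the form of the cost. For $h\in\mathcal H_k$,

$$
|h(y)-h(y')|^2\le2\big(k(0)-k(y-y')\big)\|h\|_k^2\le\frac{L^2}{\lambda^2}\,\|h\|_k^2\,|\nabla_xc(x,y)-\nabla_xc(x,y')|^2.
$$

Let $\Sigma(x)$ be the covariance matrix of $\nabla_xc(x,Y)$ under $\pi_\phi(\cdot|x)$. Applying the last bound to two independent copies of $Y$ gives

$$
\mathbb V_{\phi,x}[h]\le\frac{L^2}{\lambda^2}\,\|h\|_k^2\,\operatorname{tr}\Sigma(x).
$$

The field $m(x)=\mathbb E_{\phi,x}[\nabla_xc(x,Y)]$ is $C^1$, and differentiation gives

$$
\operatorname{tr}\Sigma(x)=\varepsilon\big(\mathbb E_{\phi,x}[\Delta_xc(x,Y)]-\operatorname{div}m(x)\big).
$$

Integrating by parts against $\mu$ yields

$$
\int\operatorname{tr}\Sigma\,\mathrm d\mu\le\varepsilon\big(\|\Delta_xc\|_\infty+\|\nabla_xc\|_\infty\|\nabla\mu\|_1\big).
$$

Thus (4) holds with $V=\ell\|h\|_k^2$. Choosing $h=\mathfrak m_k(\gamma_{\mathcal Y}-p_\phi)/\ell$ gives $(\mathsf P_\ell)$. ∎
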